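# Learning Unions and Agreements of Boxes Without Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frazier, Goldman, Mishra, and Pitt showed that the agreement of $s$ axis-parallel boxes in $d$ dimensions can be learned in time polynomial in $s$ and $2^d$, provided that membership queries are available and the intersection of the boxes has non-negligible probability. We remove both assumptions. The result rests on a deterministic algorithm that exactly learns any union of $s$ boxes in $\{1,\dots,n\}^d$ from equivalence queries alone, in time polynomial in $s$, $2^d$, and $\log n$. Its hypotheses are unions of boxes, and its number of queries is nearly linear in $s$. In earlier algorithms for this class, with or without membership queries, the degree of the polynomial grows with $d$ or with $s$. A refinement replaces the factor $2^{O(d)}$ by $2^{\gamma d}$ for any fixed $\gamma>0$. For $d=c\log s$ it runs in time $s^{O(\sqrt c\log c)}$, when $d$ and $\log n$ are polynomial in $s$. This nearly matches a lower bound of $s^{\Omega(\sqrt c)}$ for equivalence queries with such hypotheses.

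## 1 Introduction

Many classification rules are lists of cases, in which each case confines some numerical attributes to intervals. Geometrically, such a rule is a union of axis-parallel boxes. The same objects arise when a teacher's knowledge has gaps. In the model of Frazier, Goldman, Mishra, and Pitt [FGMP96], a *consistently ignorant teacher* for the class of boxes is described by a set of boxes. It answers "+" inside all of them, "−" outside all of them, and "?" elsewhere. This ternary function is called their *agreement*.

The main algorithmic result of that paper, its Theorem 16, learns the agreement of $s$ boxes in Euclidean space $E^d$. The time is polynomial in $s$, $2^d$, $1/\epsilon$, $\log(1/\delta)$, and $1/p^+$, where $p^+$ is the probability of a "+" example. The algorithm divides space into quadrants around a point common to all the boxes, and uses membership queries in each quadrant. The authors ask whether the queries can be avoided within a quadrant, in either the continuous or the discrete domain. They also list the case of boxes with no common point as open.

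In this paper we show that neither the common point nor the membership queries are needed for a running time polynomial in $s$ and $2^d$. This holds in both domains.

Section 2 reviews the learning models and earlier work. Section 3 contains the main construction. It is an on-line procedure that reads an arbitrary sequence of points and replaces the domain $\{1,\dots,n\}^d$ by a small collection of grids with a constant number of values per coordinate.

In Section 4.1 we use these grids to learn any union of $s$ boxes exactly, from equivalence queries alone (Theorem 5). For every fixed $\eta>0$, the number of queries and the number of boxes in a hypothesis are at most
$$s^{1+\eta}\,(2^d\log n)^{O(1)},$$
and the time is polynomial in this quantity. Thus the class is learnable in polynomial time whenever $d=O(\log s+\log\log n)$. A second version of the algorithm runs in time
$$2^{O(L\sqrt c\,\log c)},\qquad\text{where } L=\log(2sd\log n),\quad c=2+d/L .$$
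For every fixed $\gamma>0$ this is at most $2^{\gamma d}(2s\log n)^{O(1)}$.

In Section 4.2 we deduce the improvement of Theorem 16 of [FGMP96]. The agreement of any $s$ boxes in $E^d$ is PAC learnable from random examples within the corresponding bounds, and the hypothesis is again an agreement of boxes (Theorem 9). The dependence on $1/\epsilon$ also falls from quadratic to nearly linear.

In Section 5 we show that, for equivalence queries with unions of boxes as hypotheses, logarithmic dimension is the limit of polynomial time. Over a wide range of parameters, the exponent of our second bound is optimal up to the factor $\log c$. Section 6 gives a summary and open problems.

## 2 Background and Related Work

**Boxes and agreements:** Logarithms are base 2, and $[n]=\{1,\dots,n\}$. By enlarging the domain we may assume that $n\ge2$ is a power of two. A *box* in $[n]^d$ or $E^d$ is a product of $d$ intervals, and may be empty. Points are ordered coordinatewise. The *orthant* of $b\in[n]^d$ is $\mathcal O(b)=\{x\in[n]^d:x\le b\}$. Orthants are the origin-incident boxes of [FGMP96]. The *dyadic intervals* are those obtained from $[n]$ by repeated halving.

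For a nonempty finite family $F$ of sets, the function $\mathrm{Agree}_F$ has value "+" on their intersection, "−" outside their union, and "?" on the remaining points.

**Standard learning models:** In exact learning from *equivalence queries* [Ang88], the learner proposes a hypothesis. It is either told that the hypothesis is correct, or given an adversarially chosen misclassified point together with its true label. The counterexample is called positive or negative according to that label.

In the PAC model, the learner receives independent labeled examples from an unknown distribution. With probability at least $1-\delta$ it must output a hypothesis of error at most $\epsilon$. For agreements, confusing any two of the three labels is an error.

In both models the learner is given the bound $s$. Arithmetic on coordinates and counters, and comparisons of real coordinates, take unit time.

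We use two results of Blumer et al. [BEHW89, Theorem 2.1 and Lemma 3.2.3]. First, suppose the target belongs to a class of VC-dimension at most $v$ (satisfying the usual measurability condition). Then, given
$$\max\left\{\frac4\epsilon\log\frac2\delta,\ \frac{8v}\epsilon\log\frac{13}\epsilon\right\}$$
examples, with probability at least $1-\delta$ every consistent hypothesis in the class has error at most $\epsilon$. Second, unions of $k$ boxes in $E^d$ have VC-dimension at most $4dk\log(3k)$.

**Related work on learning boxes:** Blumer et al. [BEHW89] PAC learn unions of boxes in time $(sd/\epsilon)^{O(d)}$. Long and Warmuth [LW94] obtain polynomial time for constant $s$. In the exact model, Chen and Homer [CH96], Bshouty et al. [BGGM98], and Maass and Warmuth [MW98] obtain time polynomial in $s$ and $\log n$ for each fixed $d$, with a degree that grows with $d$. The number of queries in [MW98], though not the time, is polynomial in all the parameters. The more recent algorithms of Markgraf, Stan, and Lin [MSL21] are also polynomial for fixed $d$.

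In higher dimensions, Beimel and Kushilevitz [BK98] use membership and equivalence queries to learn unions of $O(\log d)$ boxes and unions of disjoint boxes. With equivalence queries alone, they learn unions of boxes that each depend on $O(1)$ coordinates. Atıcı and Servedio [AS08] allow each box to depend on $O(\log t/\log\log t)$ coordinates, where $t=d\log n$, but they need membership queries and the uniform distribution.

One elementary bound is a useful comparison. A box is a union of at most $(2\log n)^d$ products of dyadic intervals, and a point lies in $(1+\log n)^d$ such products. This gives a learner making $s(2\log n)^{O(d)}$ equivalence queries. For $n=s$ and $d=\log s$ that bound is $s^{O(\log\log s)}$. To our knowledge, no polynomial-time algorithm was known for these parameters, in either the exact or the distribution-free PAC model.

**Related work on learning DNF formulas:** For $n=2$, a union of boxes is a DNF formula over $d$ variables, and time polynomial in $s$ and $2^d$ is trivial. Polynomial-size formulas can be learned with DNF hypotheses in time $2^{\tilde O(\sqrt d)}$ [HR05, ABF+08]. Our second bound extends this kind of result to arbitrary $n$. With unrestricted hypotheses, the $2^{\tilde O(d^{1/3})}$ algorithm of Klivans and Servedio [KS04] is faster than ours on the Boolean cube when $d$ is large. Our lower bound is a quantitative form of Angluin's approximate fingerprint argument [Ang90].

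**Related techniques:** The nesting in Lemma 2 is that of range trees [Ben80]. For a point set known in advance, their dependence on the dimension has been analyzed sharply [Mon80, Cha17, BHM20]. That analysis relies on splitting at medians, which an on-line learner does not know. Splitting a dyadic cell when its count reaches a threshold, as in Lemma 3, is familiar from data streams [HSST06]. Our contribution is to alternate these two operations so that the cost of rebuilding is shared among many coordinates.

The use of a few examples to settle most coordinates of a conjunction appears in Diakonikolas, Kane, and Ren [DKR25]. The random time scale in Lemma 6 is in the spirit of Drucker [Dru13].

## 3 Replacing a Large Domain by Small Grids

A *$q$-grid* is a set $G=G_1\times\dots\times G_d\subseteq[n]^d$ with $1\le|G_i|\le q$, stored as $d$ lists. We say that $G$ *certifies* the pair $(x,b)$ if $x\le z\le b$ for some $z\in G$. In that case $\mathcal O(z)$ covers $x$ without leaving $\mathcal O(b)$. Our aim is to produce a few grids, without knowing $b$, that certify most of the points of $\mathcal O(b)$ in a given sequence.

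Throughout this section $\kappa\ge2$ is a fixed integer and $\theta=1/\kappa$. Implied constants depend only on $\kappa$.

### 3.1 Covering Schemes

**Definition 1** A *$(d,n,q)$-scheme* is a deterministic procedure of the following form. It is started with a *capacity* $T\in\{1,2,4,\dots\}$, and then receives at most $T$ points of $[n]^d$. It places each point in some *bins* before it sees the next point. A bin $\beta$ is opened when it receives its first point. At that time it is assigned a $q$-grid $G_\beta$ and a capacity $T_\beta\in\{1,2,4,\dots\}$, and it never receives more than $T_\beta$ points.

The scheme has *cost* $K\ge1$ if the following hold for every $T$ and every input sequence.

- **(S1)** $\sum_\beta T_\beta^{1+\theta}\le KT^{1+\theta}$, where the sum is over all bins.
- **(S2)** For each $b\in[n]^d$ there is a set $C(b)$ of bins with $\sum_{\beta\in C(b)}T_\beta^{\theta}\le KT^{\theta}$, such that every input point $x\le b$ was placed in a bin of $C(b)$ whose grid certifies $(x,b)$.
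- **(S3)** The total running time is at most $KT^{1+\theta}$.

Intuitively, (S1) says that there are few large bins, and (S2) says that each orthant needs the small bins for only a few points. Note that (S1) also bounds the total number of placements by $KT^{1+\theta}$.

**Theorem 1** *There is a constant $g_0$, a power of two, such that for every power of two $g\ge g_0$ and all $d,n$, there is a $(d,n,g^{2\kappa})$-scheme of cost*
$$K\le 2^{O(d\log g/g)}\,(dg\log n)^{O(1)}.$$

The proof uses two lemmas. The first doubles the dimension. The second greatly enlarges the range of the coordinates, for a price that is only polynomial in the dimension.

**Lemma 2** *A $(d,n,q)$-scheme of cost $K$ yields a $(2d,n,q)$-scheme of cost $O(dqK^2)$.*

**Proof:** Write each input point as $(x,y)$ with $x,y\in[n]^d$. Give the halves $x$ to a copy of the scheme with capacity $T$. For each bin $\beta$ of this copy, start another copy with capacity $T_\beta$, and give it $y$ whenever $x$ is placed in $\beta$. When that copy places $y$ in a bin $\beta'$, place $(x,y)$ in the bin $(\beta,\beta')$. This bin has grid $G_\beta\times G_{\beta'}$ and capacity $T_{\beta'}$.

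Two applications of (S1) give
$$\sum_{(\beta,\beta')}T_{\beta'}^{1+\theta}\le K\sum_\beta T_\beta^{1+\theta}\le K^2T^{1+\theta}.$$

For (S2) at $(b,b')$, take the pairs in which $\beta\in C(b)$ and $\beta'$ belongs to the set $C(b')$ of the copy attached to $\beta$. Each input $(x,y)\le(b,b')$ is placed in such a bin whose grid certifies it. The sum of $T_{\beta'}^\theta$ over these pairs is at most $K\sum_{\beta\in C(b)}T_\beta^\theta\le K^2T^\theta$.

Together the copies take time at most $(K+K^2)T^{1+\theta}$, and make at most that many placements. Each placement causes $O(dq)$ further work. This proves (S3). $\square$

**Lemma 3** *Let $Q\ge(4d\log n)^\kappa$ be a power of two. A $(d,Q,q)$-scheme of cost $K$ yields a $(d,n,q)$-scheme of cost $O(d^2qQK)$.*

**Proof:** We define the new scheme by induction on $T$. If $T\le Q$, it places each point $x$ in a bin of its own, with capacity 1 and grid $\{x\}$.

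Suppose $T>Q$, and let $\tau=T/Q$. For each coordinate the scheme keeps a partition of $[n]$ into dyadic intervals, initially $\{[n]\}$. A *phase* is a maximal run of inputs that arrive while all the partitions are the same. Within a phase, let $e_i(j)$ be the right endpoint of the $j$th interval from the left in coordinate $i$. Put $e_i(j)=n$ if there are fewer than $j$ intervals.

When $x$ arrives, let $I_i$ be the current interval containing $x_i$, and let $x_i'$ be the position of $I_i$ in its partition. The scheme does the following, starting each copy at its first use.

1. It gives $x'$ to a copy of the $(d,Q,q)$-scheme with capacity $T$. There is one such copy for each phase.
2. For each $i$ with $|I_i|>1$, it gives $x$ to the *child* attached to $(i,I_i)$. A child is a copy of the new scheme with capacity $\tau$.
3. It halves every interval whose child has now received $\tau$ points.

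The bins of the new scheme are those of the children and those of the phase copies. A grid $\prod_iG_i'$ of a phase copy is translated to $\prod_ie_i(G_i')$, and $x$ is placed wherever $x'$ is.

Each split in a given coordinate uses up $\tau$ inputs, and fewer than $T$ inputs precede any arrival. So at most $Q-1$ splits have occurred in that coordinate when a point arrives. It follows that $x'\in[Q]^d$, that there are at most $dQ$ phases, and that there are at most $2dQ$ children.

We prove (S1) and (S2) by induction with the constant $K_1=2dQK$. Both are immediate when $T\le Q$.

*Proof of (S1):* Since $Q^\theta\ge4d\log n$,
$$2dQ\,\tau^{1+\theta}=\frac{2d}{Q^\theta}\,T^{1+\theta}\le\frac12T^{1+\theta}.\tag{1}$$
Thus the children contribute at most $K_1T^{1+\theta}/2$. The phase copies contribute at most $dQKT^{1+\theta}=K_1T^{1+\theta}/2$.

*Proof of (S2):* Fix $b$. Call the child attached to $(i,I)$ *critical* if $b_i\in I$. Only $\log n$ dyadic intervals of size greater than one contain $b_i$, so at most $d\log n$ children are critical. Include in $C(b)$ the set for $b$ of each critical child.

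For each phase, let $b_i'$ be the number of intervals in coordinate $i$ whose right endpoint is at most $b_i$. If every $b_i'$ is positive, include also the set $C(b')$ of that phase's copy.

Consider an input $x\le b$. If it went to a critical child, that child placed it in a suitable bin. Otherwise each $I_i$ either equals $\{x_i\}$ or does not contain $b_i$. In both cases its right endpoint is at most $b_i$, so $x'\le b'$. The phase copy therefore placed $x'$ in a bin of $C(b')$ whose grid has a point $z'$ with $x'\le z'\le b'$. The translated grid certifies $(x,b)$, because
$$x_i\le e_i(x_i')\le e_i(z_i')\le e_i(b_i')\le b_i\qquad\text{for all }i.$$
Finally,
$$\sum_{\beta\in C(b)}T_\beta^\theta\le dQKT^\theta+(d\log n)K_1\tau^\theta\le\left(\frac12+\frac14\right)K_1T^\theta .$$

*Proof of (S3):* The case $T\le Q$ takes time $O(dT)$. Otherwise, the phase copies take time at most $dQKT^{1+\theta}$. Locating and forwarding a point, and updating the partitions, take time $O(dQ)$ per input. Reporting placements and translating grids take time $O(dq)$ for each of at most $K_1T^{1+\theta}$ placements.

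So the time spent outside the children is at most $WT^{1+\theta}$, where $W=O(d^2qQK)$. By (1) and induction, the total time is at most $2WT^{1+\theta}$. $\square$

**Proof of Theorem 1:** Choose $g_0$ so that
$$D\ge8+8\kappa\log(4D)\qquad\text{for all }D\ge g_0.\tag{2}$$
Put $q=g^{2\kappa}$. For $D=g,2g,4g,\dots$ we construct a $(D,D^{2\kappa},q)$-scheme, whose cost we call $K_D$.

For $D=g$, use a single bin of capacity $T$ whose grid is the whole domain. This gives $K_g=O(gq)=g^{O(1)}$.

To pass from $D$ to $2D$, first apply Lemma 3 to enlarge the range from $D^{2\kappa}$ to $(2D)^{2\kappa}$. Its hypothesis reads $D^2\ge8\kappa D\log(2D)$, which follows from (2). Then apply Lemma 2. Since $q\le D^{2\kappa}$, there is a constant $a$ with $K_{2D}\le D^aK_D^2$. Equivalently,
$$\frac{\log K_{2D}}{2D}\le\frac{\log K_D}{D}+\frac{a\log D}{2D}.$$
The last terms form a convergent series. Hence, for every $D$ in the sequence,
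$$\frac{\log K_D}{D}\le\frac{\log K_g}{g}+\sum_{j\ge0}\frac{a(j+\log g)}{2^{j+1}g}=O\!\left(\frac{\log g}{g}\right).\tag{3}$$

Now let $d$ and $n$ be arbitrary, and put $\ell=\log n$. Let $D$ be the least power of two that is at least $\max\{d,g,8\kappa\log\ell\}$. Let $Q$ be the least power of two that is at least $(4D\ell)^\kappa$. By (2),
$$\log Q\le1+\kappa\log(4D)+\kappa\log\ell\le D/4,$$
and so $(4D\log Q)^\kappa\le D^{2\kappa}$. We may therefore apply Lemma 3 twice, changing the range from $D^{2\kappa}$ to $Q$ and then from $Q$ to $n$. The result is a $(D,n,q)$-scheme of cost $(D\ell)^{O(1)}K_D$.

To obtain dimension $d$, pad all points with coordinates equal to 1, and project the grids. The stated cost follows from (3) and $D\le2(d+g+8\kappa\log\ell)$. $\square$

### 3.2 Announcing Grids in Advance

A learner can use a grid only on points that arrive after the grid is known. Given a scheme of cost $K$ and a number $s$, put
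$$R=(8sK)^{1/(1-\theta)},\qquad N=\lceil KR^{1+\theta}\rceil.\tag{4}$$
Call a bin *large* if $T_\beta\ge T/R$. The grid of a large bin is *announced* when the bin is opened.

**Corollary 4** *Run the scheme with capacity $T\ge8N$ on points from $\mathcal O(b^1)\cup\dots\cup\mathcal O(b^s)$. Then:*

1. *At most $N$ grids are announced.*
2. *For all but at most $T/4$ of the inputs $x$, some pair $(x,b^j)$ is certified by a grid announced before $x$ arrived.*

**Proof:** Part 1 follows from (S1). For Part 2, (S2) shows that the bins of $C(b^j)$ that are not large have total capacity at most
$$(T/R)^{1-\theta}\,KT^\theta=\frac{T}{8s}.$$
So at most $T/8$ inputs are placed in such a bin for some $j$. At most $N\le T/8$ inputs open a large bin.

Any other input $x$ lies below some $b^j$, and is placed in a bin of $C(b^j)$ that certifies $(x,b^j)$. That bin is large and was opened earlier. $\square$

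## 4 Positive Results for Learning Boxes

### 4.1 Exactly Learning the Union of Boxes

The algorithm in Figure 1 keeps a list of candidate orthants and proposes their union. A negative counterexample removes candidates. A positive counterexample is given to the scheme, and new candidates are drawn from the announced grids.

There are two rules for drawing candidates. The first takes every grid point. The second takes only grid points that agree in most coordinates with the rounded maximum of a few earlier counterexamples. The parameters $T$, $k$, and $p$ are fixed in the proof.

> **LearnOrthants**$(s,d,n)$
>
> 1. Start the scheme of Theorem 1 with capacity $T$. Set $H:=\emptyset$ and $P:=\emptyset$.
> 2. Query $\bigcup_{z\in H}\mathcal O(z)$, and halt if it is correct.
> 3. If the counterexample $x$ is negative, remove from $H$ every $z\ge x$.
> 4. If $x$ is positive, give it to the scheme and add it to $P$. Then apply the chosen rule.
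>    - *Rule 1.* For each newly announced grid $G$, insert all points of $G$ into $H$.
>    - *Rule 2.* Consider each pair $(G,A)$ not considered before, where $G$ is an announced grid, $A\subseteq P$, and $|A|\le k$. If some point of $G$ lies above all of $A$, let $a$ be the least such point. Insert into $H$ every $z\in G$ that differs from $a$ in at most $pd$ coordinates.
> 5. Return to Step 2.
>
> Figure 1: Learning a union of orthants from equivalence queries.

**Theorem 5** *Unions of $s$ boxes in $[n]^d$ are exactly learnable by a deterministic algorithm that uses only equivalence queries, each of which is a union of boxes. The algorithm makes at most $M$ queries, inserts at most $M$ boxes during its whole run, and takes time $O(dM^2)$. Either of the following bounds can be achieved.*

1. *$M=s^{1+\eta}(2^d\log n)^{O(1)}$ for any fixed $\eta>0$, where the implied constant depends on $\eta$.*
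2. *$M=2^{O(L\sqrt c\,\log c)}$, where $L=\log(2sd\log n)$ and $c=2+d/L$.*

Since $\sqrt c\log c=o(c)$ and $Lc=2L+d$, Part 2 gives time $2^{\gamma d}(2s\log n)^{O(1)}$ for each fixed $\gamma>0$. The degree of the polynomial depends on $\gamma$.

For Part 2 we need one more lemma. It says that in any long sequence of grid points, some point is dominated in most coordinates by a few of its predecessors.

**Lemma 6** *Let $0<p\le1$, and put $h=\lceil2q/p\rceil$, $\sigma=1+\lceil\log h\rceil$, and $k=\lceil4\sigma/p\rceil$. For any points $y^1,\dots,y^h$ of a $q$-grid, there are an index $t$ and a set $A\subseteq\{1,\dots,t-1\}$ with $|A|\le k$ that have the following property. For all but at most $pd$ coordinates $i$, some $u\in A$ satisfies $y^u_i\ge y^t_i$.*

**Proof:** Put $\mu_i(1)=0$, and for $t>1$ put
$$\mu_i(t)=\max_{1\le w<t}\ \frac1w\,\bigl|\{u:\ t-w\le u<t,\ y_i^u\ge y_i^t\}\bigr| .$$
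We first show that, for each $i$ and each $v>0$, the set $S=\{t:\mu_i(t)<v\}$ satisfies
$$|S|\le q+vh.\tag{5}$$

Let $t_1$ be the last element of $S$. Given $t_j$, let $t_{j+1}$ be the last earlier element of $S$ whose point has a strictly smaller $i$th coordinate than $y^{t_j}$. If there is none, put $t_{j+1}=0$ and stop. The coordinate takes at most $q$ values, so at most $q$ of the $t_j$ are nonzero.

Every element of $S$ strictly between $t_{j+1}$ and $t_j$ has $i$th coordinate at least $y_i^{t_j}$. Since $\mu_i(t_j)<v$, there are at most $v(t_j-t_{j+1}-1)$ such elements. Summing over $j$ proves (5).

From (5) we get
$$\sum_{t=1}^he^{-2\mu_i(t)/p}=\int_0^\infty\bigl|\{t:\mu_i(t)<pv/2\}\bigr|\,e^{-v}\,dv\le q+\frac{ph}2\le ph .$$
Summing over $i$ and averaging over $t$, we find an index $t$ with $\sum_ie^{-2\mu_i(t)/p}\le pd$.

Draw an index $u$ as follows. Choose $j$ uniformly from $\{0,\dots,\sigma-1\}$, choose $u$ uniformly from $\{t-2^j,\dots,t-1\}$, and discard $u$ if $u<1$. If the window length $w$ attains $\mu_i(t)$, then one of the choices of $j$ has $w\le2^j<2w$. So with probability at least $\mu_i(t)/(2\sigma)$, the draw gives an index with $y_i^u\ge y_i^t$.

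Let $A$ be the result of $k$ independent draws. Coordinate $i$ fails the required condition with probability at most $e^{-k\mu_i(t)/(2\sigma)}\le e^{-2\mu_i(t)/p}$. The expected number of failing coordinates is thus at most $pd$, and some $A$ achieves this. $\square$

**Proof of Theorem 5:** Map $[n]^d$ into $[n]^{2d}$ by
$$x\mapsto(x_1,\dots,x_d,\ n+1-x_1,\dots,n+1-x_d).$$
Every nonempty box is the preimage of an orthant, and the preimage of every orthant is a box. We run LearnOrthants in dimension $2d$, query the preimages of its hypotheses, and return the images of the counterexamples. Doubling $d$ changes only the constants in the theorem. It therefore suffices to analyze LearnOrthants on a target $\mathcal O(b^1)\cup\dots\cup\mathcal O(b^s)\subseteq[n]^d$, for an arbitrary sequence of counterexamples.

Two facts hold under either rule. Each negative counterexample removes a candidate, so their number is at most the number of insertions. Also, a candidate $z$ with $z\le b^j$ for some $j$ is never removed.

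In each part we apply Corollary 4 to the first $T$ positive counterexamples, or to all of them if there are fewer. We show that there are in fact fewer than $T$, so the capacity of the scheme is never exceeded.

*Proof of Part 1:* Choose $\kappa$ so that $(1+\theta)/(1-\theta)\le1+\eta$, and take $g=g_0$. Then $q=g^{2\kappa}$ is a constant and $K=(2^d\log n)^{O(1)}$. By (4), $N=O(s^{1+\eta}K^4)$. Let $T$ be the least power of two that is at least $8N$, and use Rule 1.

Suppose that a previously announced grid certifies $(x,b^j)$. Then some $z$ with $x\le z\le b^j$ has been inserted and is still in $H$. The hypothesis contains $x$, so $x$ cannot be a positive counterexample.

By Corollary 4 there are therefore at most $T/4$ positive counterexamples, and there are at most $Nq^d$ insertions. The scheme takes time at most $KT^2$. All the claims hold with $M=KT+Nq^d$.

*Proof of Part 2:* Take $\kappa=2$, and let $g$ be the least power of two that is at least $\max\{g_0,c^2\}$. Since $d\le cL$, we have $d\log g/g=O(L)$. Since $c\le d+2$, we have $g=2^{O(L)}$. Hence
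$$q=g^4=c^{O(1)},\qquad K=2^{O(L)},\qquad N=2^{O(L)}.$$
Put $p=1/\sqrt c$, and take $h$ and $k$ from Lemma 6. Then $h=c^{O(1)}$ and $k=O(\sqrt c\log c)$. Let $T$ be the least power of two that is at least $8sNh$, so that $T=2^{O(L)}$. Use Rule 2.

Fix an announced grid $G$ and an index $j$. We claim that fewer than $h$ positive counterexamples $x$ arrive after $G$ is announced and have $(x,b^j)$ certified by $G$.

Suppose instead that $x^1,\dots,x^h$ are such counterexamples, in order of arrival. Let $y^u$ be the least point of $G$ above $x^u$. Then $y^u\le b^j$. Take $t$ and $A$ from Lemma 6, and let $a$ be the least point of $G$ above all $x^u$ with $u\in A$. This is the coordinatewise maximum of the corresponding points $y^u$, or the least point of $G$ if $A$ is empty. In either case $a\le b^j$.

Let $z$ be the coordinatewise maximum of $a$ and $y^t$. Then $z\in G$, it differs from $a$ in at most $pd$ coordinates, and $x^t\le z\le b^j$. Rule 2 inserted $z$ before $x^t$ arrived, and $z$ was never removed. So $x^t$ was not a counterexample. This contradiction proves the claim.

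By the claim and Corollary 4, the number of positive counterexamples is at most $sNh+T/4<T$. There are at most $N(T+1)^k$ pairs $(G,A)$. Each contributes at most
$$\sum_{r\le pd}\binom drq^r\le(q/p)^{pd}\sum_{r=0}^d\binom drp^r\le(eq/p)^{pd}$$
candidates. Since $pd\le L\sqrt c$, the number of insertions is at most
$$N(T+1)^k(eq/p)^{pd}=2^{O(L\sqrt c\,\log c)}.$$
The time needed to run the scheme and list the candidates has a bound of the same form. Take $M$ large enough to cover these quantities and the number of queries. $\square$

The following variant will let us output an agreement of boxes.

**Observation 7** *Suppose the learner is given a box $J$, possibly empty, that lies in every target box. Then Theorem 5 holds with the added guarantee that every box in every hypothesis contains $J$.*

**Proof:** Replace each candidate box $Z$ by the smallest box containing $Z\cup J$, and remove the candidate when a negative counterexample falls in this larger box. Each negative counterexample still removes a candidate. A candidate inside a target box stays inside it, so it is never removed, and it still covers the points that it covered before. These are the only properties of candidates used in the proof. $\square$

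We pass to agreements by the reduction of [FGMP96, Section 6].

**Corollary 8** *The agreement of any $s$ boxes in $[n]^d$ is exactly learnable with $2M$ equivalence queries and time $O(dM^2)$, for either value of $M$ in Theorem 5. Each hypothesis is the agreement of two unions of boxes.*

**Proof:** Run one learner for the intersection, which is a single box, and another for the union. Query the agreement of their two hypotheses. The ternary label of a point determines its membership in both sets. If both learners classify a point correctly, so does the agreement of their hypotheses. Hence every counterexample can be passed to at least one learner as a counterexample of its own. $\square$

### 4.2 Approximately Learning the Agreement of Arbitrary Boxes

We now return to Euclidean space. The learner draws one sample, replaces the coordinates by their ranks, and lets the sample play the part of the teacher. The size of the hypothesis grows very slowly with the number of ranks, so a consistent hypothesis generalizes.

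**Theorem 9** *Let $\lambda=\log(2/(\epsilon\delta))$. The agreement of any $s$ boxes in $E^d$ is PAC learnable from random examples alone, under every distribution, with an agreement of boxes as the hypothesis. Either of the following bounds can be achieved.*

1. *For any fixed $\eta>0$, the sample size is $m=s^{1+\eta}(2^d\lambda)^{O(1)}/\epsilon$, and the time is $s^{1+\eta}(2^d\lambda)^{O(1)}\,m$.*
2. *The sample size and the time are $2^{O(L\sqrt c\,\log c)}/\epsilon$, where now $L=\log(2sd\lambda)$ and $c=2+d/L$.*

*The same bounds hold for learning unions of $s$ boxes by unions of boxes.*

**Proof:** Let $n=2^\ell$ with $\ell=\lceil C(d+\log s+\lambda)\rceil$, for a large constant $C$. Take $M$ from the corresponding part of Theorem 5, using $\eta/2$ in Part 1. We may assume $M\ge\max\{s,\ell\}$. Put
$$v=4d(M+1)\log(3(M+1)),\qquad m=\left\lceil\max\left\{\frac8\epsilon\log\frac4\delta,\ \frac{16v}\epsilon\log\frac{26}\epsilon\right\}\right\rceil .$$
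In both parts $M\le(s2^d\ell)^{O(1)}$, with an implied constant independent of $C$. Thus $\log m=O(d+\log s+\lambda+\log\ell)$, and $m\le n$ when $C$ is large enough.

Draw $m$ examples. Let $I$ and $U$ be the intersection and the union of the target boxes. Let $J$ be the smallest box containing the "+" examples, or the empty box if there are none. Then $J\subseteq I$, so $J$ agrees with $I$ on the sample.

Replace each coordinate of each example by its rank among the distinct sample values of that coordinate. The sample now lies in $[n]^d$. Each target box becomes a box of ranks that contains the same examples, and contains the box of ranks of $J$.

Run the learner of Observation 7, treating both "+" and "?" as positive. Answer each query with a misclassified example, and stop when none remains. This yields at most $M$ boxes whose union agrees with $U$ on the sample.

Convert each of these to a box in $E^d$. In each coordinate, take the closed interval spanned by the sample values whose ranks the box allows. The converted box contains the same examples as before, and it contains $J$. Let $F$ consist of the converted boxes together with $J$, and output $\mathrm{Agree}_F$.

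The intersection of $F$ is $J$, which agrees with $I$ on the sample. The union of $F$ agrees with $U$ on the sample. All four sets belong to the class of unions of at most $M+1$ boxes, whose VC-dimension is at most $v$. By the results of [BEHW89] quoted in Section 2, with probability at least $1-\delta$ both approximations have error at most $\epsilon/2$. The output is correct wherever both approximations are, so its error is at most $\epsilon$.

To answer the queries quickly, keep for each example the number of current boxes containing it. Each insertion, removal, or query then takes time $O(dm)$. Sorting takes time $O(dm\ell)$, so the total time is $O(dmM)$. Also, $m=O(dM\lambda\log(2M)/\epsilon)$.

Part 1 follows by absorbing the powers of $\log s$ into $s^{\eta/2}$. Part 2 follows because $\log(2sd\ell)=\Theta(\log(2sd\lambda))$. For a target that is a union, use the same argument with $J$ empty. $\square$

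## 5 Negative Results

A learner for agreements of boxes with running time polynomial in both $s$ and $d$ would also learn DNF formulas [FGMP96, Observation 8]. For algorithms of the kind in Theorem 5 there is an unconditional limit. The argument follows Angluin [Ang90], with the parameters chosen for comparison with our upper bound.

**Theorem 10** *Let $n,s\ge2$ and $64\log s\le d\le s/\log s$, and put $w=\lfloor\frac12\sqrt{d\log s}\rfloor$. Consider a deterministic algorithm that exactly learns unions of $s$ boxes in $[n]^d$ from equivalence queries alone, with unions of boxes as hypotheses. On some run it either proposes a union of at least $2^w$ boxes or makes at least $2^{w/2}$ queries.*

**Proof:** The teacher uses only points of $\{1,2\}^d$, which we identify with $\{0,1\}^d$. On these points a hypothesis is a DNF formula with at most one satisfiable term per box. Conversely, a monotone term is the restriction of a box defined by conditions $x_i\ge2$.

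Let $f$ be the disjunction of $s$ independent random monotone terms. Each term is the conjunction of $w$ variables drawn uniformly with replacement. The assumptions give
$$2\log s\le w\le\min\{d/2,\ \sqrt s/2\}.$$
For any hypothesis with fewer than $2^w$ terms, we find an answer that is invalid for $f$ with probability at most $2^{-w/2}$.

Suppose some term has at most $d/2$ unnegated variables. Then the hypothesis accepts a point $x$ with at most $d/2$ ones. The teacher returns $x$ as a negative counterexample, and
$$\Pr[f(x)=1]\le s2^{-w}\le2^{-w/2}.$$

Otherwise, in any nonempty set of the terms, some variable occurs unnegated in more than half of them. Choosing such variables greedily and setting them to 0 falsifies all the terms within $w$ steps. Set the other variables to 1, and return the resulting point $x$ as a positive counterexample. A random term accepts $x$ with probability at least
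$$(1-w/d)^w\ge4^{-w^2/d}\ge s^{-1/2}.$$
Hence $\Pr[f(x)=0]\le e^{-\sqrt s}\le2^{-w/2}$.

These answers do not depend on $f$. By the union bound, after fewer than $2^{w/2}$ of them, some target is consistent with them all. On that target the algorithm has not yet proposed a correct hypothesis. $\square$

In this range, with $\log n$ polynomial in $s$, the parameters of Theorem 5 satisfy $L=\Theta(\log s)$ and $L\sqrt c=\Theta(\sqrt{d\log s})$. The best running time for such algorithms therefore lies between $s^{\Omega(\sqrt c)}$ and $s^{O(\sqrt c\log c)}$. It is polynomial in $s$ exactly when $d=O(\log s)$.

## 6 Conclusions

We have shown that arbitrary unions and agreements of boxes can be learned in time polynomial in $s$ and $2^d$, from random examples or from equivalence queries. The special case of orthants answers the question of [FGMP96] about origin-incident boxes, in both the continuous and the discrete domain. Table 1 summarizes the results.

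| Problem | Earlier result | This paper |
|---|---|---|
| Agreements, PAC | $\mathrm{poly}(s,2^d,1/\epsilon,1/p^+)$ with membership queries [FGMP96] | $\mathrm{poly}(s,2^d,1/\epsilon)$ (Theorem 9) |
| Agreements, exact | $\mathrm{poly}(s,2^d,\log n)$ with membership queries and a given common point [FGMP96] | $\mathrm{poly}(s,2^d,\log n)$ (Corollary 8) |
| Unions, PAC | $(sd/\epsilon)^{O(d)}$ [BEHW89] | $\mathrm{poly}(s,2^d,1/\epsilon)$ (Theorem 9) |
| Unions, exact | polynomial for fixed $d$ [CH96, BGGM98, MW98] | $\mathrm{poly}(s,2^d,\log n)$ (Theorem 5) |

Table 1: Running times at constant confidence. No entry in the last column needs membership queries or a common point. In each, the dependence on $d$ can be lowered to $2^{\gamma d}$ for any fixed $\gamma>0$.

Several problems remain open.

- Our constants are large. When its assumptions hold, the algorithm of [FGMP96] has a much smaller base in its exponential factor than Part 1 of Theorem 9. How small can this base be while the sample size stays nearly linear in $s$?
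- Can the factor $\log c$ between Theorems 5 and 10 be removed?
- Can one algorithm combine time polynomial in $s$, $2^d$, and $\log n$ with a number of queries polynomial in $s$, $d$, and $\log n$?
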